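# On Necessity of Max-Separable Contraction Metrics for Delay-Independent Entrainment of Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manchester and Slotine asked what must be added to contraction and monotonicity to guarantee a separable contraction metric. We answer this for input-independent, max-separable metrics on the *core* of a network, the smallest closed invariant product set containing a nominal equilibrium. Nodes may have vector states and need not be monotone. We assume that the input set and the core are compact, and that the nominal equilibrium is exponentially stable and attracts the core. Then a max-separable, state-dependent contraction metric (Finsler, for vector nodes) exists on the core if and only if periodic solutions near the core are unique for all periodic inputs, periodic time-varying link delays and $C^1$-small periodic model errors. This uniqueness property therefore implies exponential convergence with an overshoot independent of the delays. If the best separable rate is negative and the nominal linearization is irreducible, no model error is needed: delays and an arbitrarily small forcing create an unstable periodic solution. For scalar nodes the criterion is a convex feasibility problem. It shows that the ribosome flow model, though monotone and contracting, can lose entrainment in this way.

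## 1. Introduction

In a large network, each node acts on information about its neighbours that is out of date by an unknown and varying amount. A useful certificate for such a system should be built from node-level quantities and should remain valid for all delays. When the network is driven by external signals, the natural property to certify is contraction, the exponential convergence of solutions to one another (Lohmiller and Slotine, 1998). It implies *entrainment*: a periodic input produces a unique periodic response (Russo et al., 2010).

Stable positive linear systems have Lyapunov functions that are sums or maxima of node terms, and there are extensions to equilibria of monotone systems (Dirr et al., 2015). Manchester and Slotine (2017) posed the corresponding problem for contraction metrics, and solved it for several classes of systems. Coogan (2019) gave sufficient conditions using weights that depend on the local state. Kawano et al. (2020) obtained converse results for monotone systems with weights that may depend on the whole state, and Jafarpour et al. (2021) characterized contraction of monotone systems in a fixed norm.

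Max-type certificates also have a long history in asynchronous computation. A linear iteration converges under all bounded delays exactly when it contracts a weighted maximum norm (Chazan and Miranker, 1969). For nonlinear systems, conditions of this kind are known to be sufficient (Baudet, 1978; Teel, 1998; Feyzmahdavian et al., 2018; Xie et al., 2020). The converse theory of Tsitsiklis (1987) concerns convergence of an iteration to a fixed point, and produces nested product sets rather than a metric.

In this paper we prove a converse for nonlinear continuous-time networks with inputs. Under Assumption 1 below, a max-separable contraction metric exists on the core exactly when periodic responses near the core are unique under all periodic time-varying delays, robustly to small model errors. The hypothesis involves no convergence rate and no estimate uniform in the delays. Thus restricting to max-separable metrics loses nothing when the goal is robust delay-independent entrainment. The weights must in general depend on the state, so tests in constant norms do lose something. We do not settle the sum-separable case.

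The main idea is to use delay as memory. The network can produce a local state and displacement at one node, return to rest, produce another at a second node, and later present both to a third. The set of pairs obtainable in this way is therefore a product, and its factors give the node metrics. We combine this with the perturbation method of Franks (1971) and Mañé (1982), Burnside's trace argument for matrix semigroups (see Radjavi and Rosenthal, 2000), and the construction of norms from reachable sets (Brayton and Tong, 1979).

## 2. Notation and Preliminaries

The state $x\in\mathbb R^n$ consists of $N\ge2$ blocks $x_i\in\mathbb R^{n_i}$. We write $|x_i|$ for the Euclidean norm, $|x|=\max_i|x_i|$, and $\|\cdot\|$ for induced norms. A prime denotes transpose, and $\operatorname{spr}$ the spectral radius. The closed $r$-neighbourhood of a set $S$ is $S^r$. The vector $(a,x_{-i})$ is $x$ with block $i$ replaced by $a$.

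We consider networks
$$\dot x_i=f_i(x,u),\qquad i=1,\dots,N,\tag{1}$$
where the input takes values in a compact set $U$. The functions $f_i$ and $J_{ij}=\partial f_i/\partial x_j$ are continuous. All signals are Borel measurable.

Each $f_i$ depends on $x$ only through $x_i$ and the states $x_j$ of its neighbours $j\in\mathcal N_i$, where $i\notin\mathcal N_i$. We take this graph to be strongly connected, which can be arranged by adding links that $f$ does not use. A vector field or matrix with the same dependence pattern is called *structured*.

The *frozen equation* of node $i$, for constant $x$ and $u$, is
$$\dot a=f_i\big((a,x_{-i}),u\big),\qquad a(0)=x_i.\tag{2}$$
By Nagumo's theorem, a compact product set $X=\prod X_i$ is forward invariant for (1) under all inputs if and only if
$$\operatorname{dist}(x_i+tf_i(x,u),X_i)=o(t)\quad\text{as }t\downarrow0\tag{3}$$
for all $i$, $x\in X$ and $u\in U$. Equivalently, every solution of (2) with $x\in X$ stays in $X_i$.

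We use the following case of a standard accessibility theorem.

**Theorem 1** (Krener, 1974). *Suppose a set $\mathcal B$ of real $n\times n$ matrices generates $\mathbb R^{n\times n}$ as a Lie algebra. Then for every $t>0$ the set of products $e^{t_kB_k}\cdots e^{t_1B_1}$, with $B_l\in\mathcal B$, $t_l>0$ and $\sum t_l\le t$, has nonempty interior.*

## 3. Problem Statement

Fix a constant input $u^\star\in U$ and a corresponding equilibrium $x^\star$, and put $A=J(x^\star,u^\star)$.

Let $Y_1,\dots,Y_N$ be the smallest sets such that $x_i^\star\in Y_i$ and $Y_i$ contains every forward solution of (2) with $x\in\prod Y_j$ and $u\in U$. Each point of $Y_i$ is reached from $x_i^\star$ along finitely many such solutions. The **core** is $X=\prod X_i$, where $X_i$ is the closure of $Y_i$. It is connected. When bounded, it is the smallest compact invariant product set containing $x^\star$.

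**Assumption 1.** The core is bounded, $A$ is Hurwitz, and under the input $u^\star$ every solution of (1) starting in $X$ converges to $x^\star$.

This holds whenever (1) is contracting on a compact invariant box containing $x^\star$. If such a network is also monotone in state and input, with $U=[\underline u,\overline u]$, then the core is the box between the equilibria for $\underline u$ and $\overline u$.

A **max-separable metric** is a function
$$V(x,\delta)=\max_iV_i(x_i,\delta_i).$$
Here $V_i$ is defined and continuous for $x_i$ near $X_i$, is a norm in $\delta_i$, and is $C^1$ where $\delta_i\ne0$. The metric has **rate** $\lambda\in\mathbb R$ if, for all $x\in X$, $u\in U$ and $\delta\neq0$,
$$V_i(x_i,\delta_i)=V(x,\delta)\ \Longrightarrow\ \dot V_i:=\frac{\partial V_i}{\partial x_i}f_i+\frac{\partial V_i}{\partial\delta_i}\sum_jJ_{ij}\delta_j\le-\lambda V_i.\tag{4}$$
It is a **contraction metric** if $\lambda>0$. We write $\lambda^\star$ for the supremum of the achievable rates. For scalar nodes, $V^2=\max_im_i(x_i)\delta_i^2$, which is the form defined by Manchester and Slotine (2017).

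We study the following version of their Problem 1.

**Problem.** Characterize, by the behaviour of their solutions, the networks satisfying Assumption 1 that have a max-separable contraction metric on the core.

## 4. Motivation: Networks with Delayed Links

Suppose node $i$ receives $x_j$ with delay $\tau_{ij}(t)\in[0,\bar\tau]$, where $\tau_{ii}=0$. Its *view* of the network is the vector $x^{[i]}(t)$ with blocks $x_j(t-\tau_{ij}(t))$. The delays may jump, and an old value may be read more than once. The network becomes
$$\dot x_i(t)=f_i\big(x^{[i]}(t),u(t)\big)+p_i\big(x^{[i]}(t),t\big).\tag{5}$$
The *perturbation* $p$ is structured and $C^1$ in the state. It has *size at most $r$* if $|p|\le r$ and $\|\partial p/\partial x\|\le r$ everywhere. A perturbation depending only on $t$ is called a *forcing*. A *history* is a prescription of $x$ on $[-\bar\tau,0]$.

The core is invariant for (5) when $p=0$. Indeed, (3) gives $\frac{d}{dt}\operatorname{dist}(x_i,X_i)\le L\operatorname{dist}(x^{[i]},X)$ for a local Lipschitz constant $L$, and Gronwall's inequality applies.

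The following sufficiency result is a Razumikhin argument of a familiar kind.

**Proposition 2.** *Suppose the core is bounded and carries a max-separable contraction metric. Then there are $\varepsilon,\mu>0$ and $c\ge1$ such that the following hold for all inputs and all bounded delays.*

1. *If $r\le\varepsilon$, the history lies in $X^r$ and $p$ has size at most $r$, then the solution stays in $X^{cr}$.*
2. *If $p$ has size at most $\varepsilon$, any two solutions with histories in $X^\varepsilon$ satisfy*
$$|x(t)-\tilde x(t)|\le c\,e^{-\mu t/(1+\bar\tau)}\sup_{-\bar\tau\le s\le0}|x(s)-\tilde x(s)|.\tag{6}$$
3. *If $u,\tau,p$ are $T$-periodic and $p$ has size at most $r\le\varepsilon/c$, there is a $T$-periodic solution in $X^{cr}$.*

*Proof.* By compactness and homogeneity there are $r_0>0$ and $\kappa>1$ such that, on $X^{r_0}$ and for perturbations of size at most $r_0$,
$$0<V\le\kappa V_i\ \Longrightarrow\ \dot V_i\le-\tfrac\lambda2V_i.\tag{7}$$
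Since $X^{r_0}$ is a product, (7) can be applied to the view $(x^{[i]},\delta^{[i]})$ of each node.

For the first claim, let $\phi$ be the history, and choose a Borel history $\phi^0$ in $X$ within distance $r$ of it. For $s\in[0,1]$, let $x^s$ solve (5) with history $\phi^0+s(\phi-\phi^0)$ and perturbation $sp$. Then $\delta=\partial x^s/\partial s$ solves the variational equation with an added term of norm at most $r$. This adds $O(r)$ to the right side of (7).

Hence $V$ cannot exceed the larger of its supremum over the history and a fixed multiple of $r$. So $|\delta|\le C_0r$ while the solutions stay in $X^{r_0}$. As $x^0$ stays in $X$, continuation shows that $x^1$ stays in $X^{C_0r}$ whenever $C_0r<r_0$. Fix $\varepsilon$ with $2C_0\varepsilon<r_0$.

For the second claim, first take two histories at distance at most $\varepsilon$. The segment between them lies in $X^{2\varepsilon}$, so all the corresponding solutions stay in $X^{r_0}$. Let $\delta$ be the derivative of the solution along this segment. Put $\mu=\frac12\min(\lambda,\ln\kappa)$ and $\nu=\mu/(1+\bar\tau)$.

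Suppose $e^{\nu t}V$ reaches for the first time some level greater than the supremum of $V$ over the history, and does so at node $i$. Since $e^{\nu\bar\tau}<\kappa$, the premise of (7) holds for the view of node $i$ just before that time. Then $e^{\nu t}V_i$ is nonincreasing there, a contradiction. Integrating along the segment gives (6).

Since $X^\varepsilon$ is compact and connected, any two histories in it are joined by a bounded number of steps of length at most $\varepsilon$, passing through a finite net. Thus (6) holds in general with a larger $c$.

For the third claim, start from the constant history $x^\star$ and apply (6) to $x(\cdot)$ and $x(\cdot+T)$. The translates $x(\cdot+kT)$ converge uniformly to a periodic solution. ∎

## 5. Main Result

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

* **(a)** *The network has a max-separable contraction metric on its core.*
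* **(b)** *There are $\varepsilon,\mu,c>0$ such that (6) holds for all inputs, all bounded delays, all perturbations of size at most $\varepsilon$ and all histories in $X^\varepsilon$.*
* **(c)** *There is $\varepsilon>0$ such that, for every $T>0$ and every $T$-periodic choice of input, bounded delays and perturbation of size at most $\varepsilon$, equation (5) has at most one $T$-periodic solution with values in $X^\varepsilon$.*

*Proof.* Proposition 2 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c), and put $\sigma=\varepsilon/6$.

A *run* is a solution, on an interval $[0,T]$ with $T>0$, of
$$\dot x_i=f_i(x^{[i]},u)+d_i(t),\qquad \dot\delta_i=\sum_j\big(J_{ij}(x^{[i]},u)+P_{ij}(t)\big)\delta^{[i]}_j,\tag{8}$$
subject to the following conditions:

* $x(0)=x^\star$ and $x(t)\in X^{\varepsilon/2}$;
* $u,\tau,d,P$ are piecewise continuous, and $\tau_{ij}(t)\le t$;
* $|d|\le\sigma$, and $P$ is structured with $\|P\|\le\sigma$.

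A *loop* is a run with $x(T)=x^\star$. A run never reads values from before its start, so the data of a loop define a matrix $G:\delta(0)\mapsto\delta(T)$. Loops can be concatenated, so these matrices form a semigroup $\mathcal G$. Resting at $x^\star$ without delay shows that $e^{t(A+P)}\in\mathcal G$ for $t>0$ and every admissible constant $P$.

**Step 1: no element of $\mathcal G$ has eigenvalue 1.** Otherwise some loop has $\delta(T)=\delta(0)\ne0$. Extend it periodically, and define
$$R_i(y,t)=f_i(x^{[i]},u)+\sum_j\big(J_{ij}(x^{[i]},u)+P_{ij}\big)(y_j-x_j^{[i]})-f_i(y,u).$$
Let $\chi_i$ be a smooth $[0,1]$-valued function of the blocks in $\mathcal N_i\cup\{i\}$. Choose it equal to 1 on the unit ball and to 0 outside the ball of radius 2, with derivative of norm at most 2. For $\theta>0$ set
$$p_i(y,t)=d_i(t)+\chi_i\big((y-x^{[i]}(t))/\theta\big)R_i(y,t).$$

On the support of the cutoff, $\|\partial R_i/\partial y\|\le\sigma+o(1)$ and $|R_i|\le2\theta(\sigma+o(1))$, uniformly as $\theta\to0$. Thus $p$ has size at most $5\sigma+o(1)$, which is below $\varepsilon$ for small $\theta$.

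Within distance $\theta$ of the view, $f_i+p_i$ is affine, with the linear part appearing in (8). So $x+s\delta$ is a $T$-periodic solution of (5) in $X^\varepsilon$ for every small $s$. This contradicts (c).

**Step 2: $\mathcal G$ is bounded.** The Lie algebra generated by the matrices $A+P$ contains all structured matrices. Taking brackets along paths of the graph shows that it is $\mathbb R^{n\times n}$. By Theorem 1, $\mathcal G$ contains an open set $\mathcal H$ whose closure contains $I$.

Suppose $G\in\mathcal G$ has $\operatorname{spr}G>1$, and choose $H\in\mathcal H$ with $\operatorname{spr}(HG)>1$. Since $A$ is Hurwitz, there is $t>0$ for which $G_1=e^{tA}HG$ has spectral radius 1. Since $\mathcal H$ is open, $SG_1\in\mathcal G$ for all $S$ near $I$.

An eigenvalue of $G_1$ on the unit circle gives a real vector $z\ne0$ such that $G_1^kz$ is arbitrarily close to $z$ for suitable $k\ge1$. Hence $SG_1^kz=z$ for some such $k$ and some $S$ near $I$. But $SG_1^k=(SG_1)G_1^{k-1}\in\mathcal G$, contradicting Step 1.

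So every element of $\mathcal G$ has spectral radius at most 1. In particular $|\operatorname{tr}(HG)|\le n$ for all $H\in\mathcal H$ and $G\in\mathcal G$. As $\mathcal H$ contains a basis of $\mathbb R^{n\times n}$, the set $\mathcal G$ is bounded.

**Step 3: returning to rest.** By Assumption 1, the undelayed flow with input $u^\star$ preserves $X$ and takes it uniformly to $x^\star$. By continuous dependence, there are $\rho\in(0,\varepsilon/2)$ and $T_0>0$ with the following property. Every point of $X^\rho$ can be steered to $x^\star$ in time $T_0$, inside $X^{\varepsilon/2}$, without delay and with $|d|\le\sigma$. The forcing is used only in the last time unit, to subtract the small remaining error along a linear ramp.

Call a run *good* if it ends in $X^\rho$. Appending this return, with $P=0$, turns a good run into a loop. During the return, $\delta$ obeys an ordinary linear equation with bounded coefficients, so its transition matrix has a uniformly bounded inverse. Step 2 therefore gives a constant $C_1$ such that
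$$|\delta(T)|\le C_1|\delta(0)|\quad\text{for every good run.}\tag{9}$$

**Step 4: an invariant product of sets.** Fix $v\in\mathbb R^n$ with all blocks nonzero, and consider only runs with $\delta(0)=v$. Let $K_i$ be the set of pairs $(a,\xi)$ with the following property:

> Every good run can be extended to good runs at whose end $(x_i,\delta_i)$ is arbitrarily close to $(a,\xi)$, and $x_k\in X_k$ for all $k\ne i$.

The set $K_i$ is closed, and it is bounded by (9). It contains $(x_i^\star,0)$, because any good run can return to $x^\star$ and rest there while $\delta$ decays. Write $K_i(a)=\{\xi:(a,\xi)\in K_i\}$.

A *move* of node $i$ is a solution on a finite interval of
$$\dot a=f_i\big((a,y_{-i}),u\big)+d_i(t),\qquad \dot\xi=(J_{ii}+P_{ii})\xi+\sum_{j\in\mathcal N_i}(J_{ij}+P_{ij})\xi_j,\tag{10}$$
with $\operatorname{dist}(a(t),X_i)<\rho$ throughout. The Jacobians are evaluated at $((a,y_{-i}),u)$. The data $u$ and $P$ are constant, and $d_i,P$ are admissible for runs. Each $(y_j,\xi_j)$ is a fixed element of $K_j\cup\{(x_j^\star,v_j)\}$.

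We claim that **a move starting in $K_i$ stays in $K_i$.**

Take any good run. Extend it once for each neighbour $j$, so that at some time $t_j$ the pair $(x_j,\delta_j)$ is close to $(y_j,\xi_j)$. If that pair is $(x_j^\star,v_j)$, simply take $t_j=0$. Each extension is good, so these extensions can be made in succession. Extend once more, so that node $i$ is close to the start of the move and every other node $k$ lies in $X_k$.

Now apply the input of the move. Let node $i$ read the stored values by setting $\tau_{ij}(t)=t-t_j$, and give it the $d_i$ and $P_{ij}$ of the move. Let every other node read its neighbours at time 0, with no forcing. Those nodes obey frozen equations and stay in their sets $X_k$. By continuous dependence, node $i$ follows the move as closely as desired. This proves the claim.

**Step 5: the widths of the sets are norms.** When $K_i(a)$ is nonempty, define the seminorm
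$$w_i(a,q)=\max\{q'(\xi-\tilde\xi):\xi,\tilde\xi\in K_i(a)\}.$$
It is upper semicontinuous in $(a,q)$, hence measurable, and $w_i(a,q)\le c_2|q|$ for some constant $c_2$.

Take $P=\alpha I$ with $0\le\alpha\le\sigma$, and a path $a(\cdot)$ as in (10) for which $K_i(a(0))$ and all $K_j(y_j)$ are nonempty. Let $\dot q=-(J_{ii}+\alpha I)'q$. Two moves over this same path satisfy
$$\frac{d}{dt}q'(\xi-\tilde\xi)=\sum_{j\in\mathcal N_i}q'J_{ij}(\xi_j-\tilde\xi_j).$$
The initial values and the neighbours' values can all be chosen independently. Step 4 therefore shows that $K_i(a(t))$ is nonempty and
$$w_i(a(t),q(t))\ge w_i(a(0),q(0))+\sum_{j\in\mathcal N_i}w_j\Big(y_j,\int_0^tJ_{ij}'q\,ds\Big).\tag{11}$$

Let $E_i$ be the span of $K_i(x_i^\star)$. Differentiating moves at the equilibrium gives, for every admissible $P$,
$$(A_{ij}+P_{ij})E_j\subseteq E_i\ \text{ for all }j,\qquad (A_{ij}+P_{ij})v_j\in E_i\ \text{ for }j\in\mathcal N_i.\tag{12}$$
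Every node has a neighbour, $v_j\ne0$, and $P_{ij}$ can be any small matrix. Hence $E_i=\mathbb R^{n_i}$. Since $0\in K_i(x_i^\star)$, it follows that $w_i(x_i^\star,\cdot)$ is a norm.

By Step 4, $K_j(y)$ is nonempty for every $y\in Y_j$. Each $a\in Y_i$ is the endpoint of a finite sequence of unforced moves from $x_i^\star$, which we may take to last at least one time unit. Choose $r>0$ with $2r<\rho$ and $2r(1+L)\le\sigma$, where $L$ bounds $\|J\|$ on $X^\varepsilon\times U$.

Adding a linear ramp during the last time unit changes the endpoint to any $a+b$ with $|b|\le2r$, using admissible forcing. By (11), $w_i(a+b,q)\ge c(a)|q|$ for all these $b$, with $c(a)>0$. Finitely many such balls cover $X_i^r$. Thus, for some $c_1>0$,
$$c_1|q|\le w_i(a,q)\le c_2|q|\qquad\text{for all }a\in X_i^r.\tag{13}$$

**Step 6: smoothing.** The functions $w_i$ may be discontinuous. However, (11) is linear in them and so can be averaged.

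Fix $\eta>0$. For $x\in X$ and $u\in U$, let $f_i,J_{ij}$ denote values at $(x,u)$. Take small shifts $b_j$ and matrices $Q_j$ near the identity. For small $t$, the path $a(t)=x_i+b_i+tf_i$, with neighbours $y_j=x_j+b_j$, needs only admissible forcing. Apply (11) to it with initial covector $Q_i'q$.

If the shifts, the differences $Q_j-I$ and $t$ are small enough, then, uniformly in $x$ and $u$:

* the covector at time $t$ is within $\eta t|q|$ of $Q_i'\big(q-t(J_{ii}+\alpha I)'q\big)$;
* the $j$th integral in (11) is within $\eta t|q|$ of $tQ_j'J_{ij}'q$.

Each $w_j$ is $c_2$-Lipschitz in its second argument, so
$$\begin{aligned}&w_i\big(x_i+tf_i+b_i,\;Q_i'(q-t(J_{ii}+\alpha I)'q)\big)-w_i(x_i+b_i,Q_i'q)\\&\qquad\ge t\sum_{j\in\mathcal N_i}w_j(x_j+b_j,Q_j'J_{ij}'q)-Nc_2\eta t|q|.\end{aligned}\tag{14}$$

Let $\psi_j$ be a smooth probability density supported on such pairs $(b_j,Q_j)$, with $|b_j|<r/2$ and $\|Q_j-I\|<1/2$. Define
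$$h_j(a,q)=\eta|q|+\iint w_j(a+b,Q'q)\,\psi_j(b,Q)\,db\,dQ.$$
This is a strictly convex norm in $q$, bounded below by $c_1|q|/2$. It is also smooth in $(a,q)$ for $q\ne0$. To see this, write $q=R(q)'q_0$ near a given $q_0\neq0$, with $R$ smooth and invertible. Changing variables to $a+b$ and $R(q)Q$ moves all dependence on $(a,q)$ into the density.

Average (14) with respect to the product of the densities, divide by $t$, and let $t\downarrow0$. The term $\eta|q|$ contributes a further error $O(\eta|q|)$. Using Euler's identity $(\partial h_i/\partial q)\,q=h_i$, we obtain at $(x_i,q)$
$$\frac{\partial h_i}{\partial a}f_i-\frac{\partial h_i}{\partial q}J_{ii}'q\ \ge\ \sum_{j\in\mathcal N_i}h_j(x_j,J_{ij}'q)+(\alpha-C_2\eta)h_i,\tag{15}$$
where $C_2$ is independent of $\eta$.

**Step 7: the metric.** Let $V_i$ be the dual norm,
$$V_i(a,\xi)=\max_{q\ne0}\frac{q'\xi}{h_i(a,q)}.$$
For $\xi\neq0$, strict convexity gives a unique maximizer $q$ with $h_i(a,q)=1$. By the envelope theorem, $V_i$ is $C^1$ there. That theorem and the first-order condition give
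$$\frac{\partial V_i}{\partial\xi}=q',\qquad \frac{\partial V_i}{\partial a}=-V_i\frac{\partial h_i}{\partial a},\qquad \xi'=V_i\frac{\partial h_i}{\partial q}.$$

If $V_i=V$, then $q'J_{ij}\delta_j\le h_j(x_j,J_{ij}'q)V_i$ for every neighbour $j$. By (15),
$$\dot V_i\le V_i\Big(-\frac{\partial h_i}{\partial a}f_i+\frac{\partial h_i}{\partial q}J_{ii}'q+\sum_{j\in\mathcal N_i}h_j(x_j,J_{ij}'q)\Big)\le-(\alpha-C_2\eta)V_i.$$
Taking $\alpha=\sigma$ and $\eta$ small proves (a). ∎

**Remark 4.** Robustness cannot be dropped from (c). The network $\dot x_1=-x_1+x_2$, $\dot x_2=-x_1-x_2$ has core $\{0\}$ and $\lambda^\star=0$. Under any periodic delays, each coordinate of a periodic solution is, up to sign, a weighted average of past values of the other. A coordinate attaining the largest modulus must therefore be constant. The other is then constant too, so the solution is zero. Periodic solutions are thus unique, although (a) fails.

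**Remark 5.** The core cannot be replaced by an arbitrary invariant box. Consider $\dot x_1=-x_1$, $\dot x_2=(2x_1-1)x_2-x_2^3$ on $[-1,1]^2$. Under delays and small perturbations, every periodic solution lies near the core $\{0\}$, so it is unique by Proposition 2. But at $(1,0)$ we have $f_2=0$ and $J_{22}=1$, so (4) fails there for every $\lambda>0$.

**Remark 6.** For vector nodes, the $V_i^2$ cannot always be quadratic. An example is two uncoupled copies of an exponentially stable switched linear system with no common quadratic Lyapunov function (Dayawansa and Martin, 1999).

## 6. Additional Results

Assumption 1 is in force throughout this section.

### 6.1 Instability Without Model Error

Call $A$ *irreducible* if its only invariant subspaces of the form $\prod E_i$ are $\{0\}$ and $\mathbb R^n$. For scalar nodes this is the usual notion. Under this condition, state-dependent perturbations are needed to destroy contraction only in the borderline case $\lambda^\star=0$.

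**Theorem 7.** *Suppose $A$ is irreducible and $\lambda^\star<0$. Then for every $\varepsilon>0$ there are an input, bounded delays and a forcing of size at most $\varepsilon$, all with a common period, for which (5) has a periodic solution in $X^\varepsilon$ with a Floquet multiplier of modulus greater than 1.*

*Proof.* Define runs and $\mathcal G$ as before, but with $P=0$. A loop with $\operatorname{spr}G>1$, repeated periodically, gives the conclusion. So suppose that $\operatorname{spr}G\le1$ on $\mathcal G$. We show that $\lambda^\star\ge0$.

The span $\mathfrak A$ of $\mathcal G$ is an algebra. It contains every $e^{tA}$ with $t>0$, and hence $I$ and $A$.

Consider the following loop, on which $x\equiv x^\star$. Rest until a large time $T_1$. Then, for a time $t$, let node $i$ read a neighbour $j$ at time 0, while all other links read time $T_1$. As $T_1\to\infty$, its matrix tends to one whose only nonzero block is $\int_0^te^{sA_{ii}}ds\,A_{ij}$, in position $(i,j)$.

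Differentiating at $t=0$ shows that $\mathfrak A$ contains the matrix $\hat A_{ij}$ consisting of the block $A_{ij}$ alone. It therefore also contains the block-diagonal part $D$ of $A$. Some $\hat A_{ij}$ is nonzero, since $A$ is irreducible.

Let $\mathcal W$ be the set of products of $D$ and the $\hat A_{ij}$ that contain at least one factor $\hat A_{ij}$. Each such product has at most one nonzero block. The common kernel of $\mathcal W$ is thus a proper $A$-invariant product subspace, so it is zero. If $F\ne\{0\}$ is invariant under $\mathfrak A$, the span of $\mathcal WF$ is then a nonzero $A$-invariant product subspace of $F$. Hence $F=\mathbb R^n$.

So $\mathfrak A$ acts irreducibly, and is therefore semisimple. The kernel of the form $\operatorname{tr}(HG)$ on $\mathfrak A$ is an ideal of nilpotent matrices, so it is zero. Letting $H$ range over a basis of $\mathfrak A$ chosen from $\mathcal G$, the bounds $|\operatorname{tr}(HG)|\le n$ show that $\mathcal G$ is bounded.

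Now repeat Steps 3–7 with $P=0$ and $\alpha=0$, choosing $v$ so that $A_{ij}v_j\ne0$ for some $i\ne j$. The only change is after (12), which now shows that $\prod E_i$ is nonzero and $A$-invariant, hence equal to $\mathbb R^n$. We obtain a metric of rate $-C_2\eta$ for every $\eta>0$. Thus $\lambda^\star\ge0$. ∎

### 6.2 Scalar Nodes: An Exact Convex Test

For scalar nodes, write $V_i=|\delta_i|/\omega_i(x_i)$ with $\omega_i>0$. Then (4) is equivalent to
$$\frac{d\omega_i}{dx_i}f_i-J_{ii}\omega_i-\sum_{j\in\mathcal N_i}|J_{ij}|\,\omega_j\ \ge\ \lambda\omega_i\qquad\text{on }X\times U.\tag{16}$$

**Corollary 8.** *For scalar nodes, the conditions of Theorem 3 hold if and only if there are univariate polynomials $\omega_i$, positive on $X_i$, for which the left side of (16) is positive on $X\times U$ for every $i$.*

*Proof.* On a compact set, positivity of the left side is equivalent to (16) with some $\lambda>0$. It is preserved under sufficiently close $C^1$ approximation of the weights by polynomials. ∎

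These inequalities are linear in the weights, and each involves only one node and its neighbours. For monotone networks they are a strict form of the sufficient condition in Coogan (2019, Theorem 2).

If $f$ is polynomial and $U$ is a box, expanding the absolute values gives finitely many strict polynomial inequalities on boxes. These have sum-of-squares certificates (Putinar, 1993). Given the core, a semidefinite search therefore succeeds at some finite degree exactly when (c) holds.

**Remark 9.** Constant weights are not enough. The two-node network $\dot x_i=-x_i+u_i\sqrt{x_j}$, with $j\ne i$ and $u_i\in[1,4]$, has core $[1,16]^2$. With $\omega_i=x_i$, the left side of (16) is $u_i\sqrt{x_j}/2>0$. Yet at $x=(1,1)$, $u=(4,4)$ the Jacobian has eigenvalue 1, so no constant norm is a contraction metric.

### 6.3 Monotone Networks

Bounded delays do not destabilize a positive linear time-invariant system, so no extra condition appears in that theory. Nonlinear monotone networks behave differently.

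**Corollary 10.** *Suppose the nodes are scalar, $A$ is irreducible and $\lambda^\star<0$. Suppose also that $x^\star$ lies in a compact box $Z$ on which $J_{ij}\ge0$ for $i\ne j$, and on whose faces $f$ points strictly inward, for all $u\in U$. Then some periodic input and delays, with arbitrarily small periodic forcing, produce at least two periodic solutions in $Z$.*

*Proof.* Take the loop from Theorem 7, with forcing small enough that $Z$ remains invariant. Since $\tau_{ij}(t)\le t$, its period map $\Pi:x(0)\mapsto x(T)$ is a $C^1$ map of $Z$ into itself. It preserves order, by the comparison principle for cooperative delay equations (Smith, 1995). It fixes the interior point $x^\star$, where its derivative has spectral radius greater than 1.

The iterates of the least and greatest corners of $Z$ converge monotonically to fixed points. If both limits were $x^\star$, then $\Pi^k\to x^\star$ uniformly on $Z$. This would make $x^\star$ Lyapunov stable, contradicting its unstable linearization. So $\Pi$ has a second fixed point. ∎

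As an example, consider the two-site ribosome flow model
$$\dot x_1=u_0(1-x_1)-u_1x_1(1-x_2),\qquad \dot x_2=u_1x_1(1-x_2)-u_2x_2,$$
with $u\in[0.01,1]^3$. On $[0,1]^2$ it is monotone, and it contracts the $\ell^1$ norm because the column sums of its Jacobian are $-u_0$ and $-u_2$. Without delays it entrains to periodic rates (Margaliot et al., 2014).

Use the coordinates $z_1=x_1$, $z_2=1-x_2$, in which the two equations have the same form. The field points strictly inward on the faces of $[0.005,1]^2$, and $A$ is irreducible. The equilibria for $u=(1,0.01,1)$ and $u=(0.01,1,0.01)$ have $z_1=z_2>0.9$ and $z_1=z_2<0.1$, respectively. Both lie in the core, so the core contains $[0.2,0.9]^2$.

Suppose (16) holds in these coordinates with $\lambda=-\ell\le0$. Freeze $z_2=0.2$, $u_0=0.01$ and $u_1=1$, so that $\dot z_1=0.01-0.21z_1$. Starting from $0.9$, the solution reaches $0.2$ at the time $S$ with $e^{-0.21S}=32/179$, and $8.19<S<8.2$.

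Along this path $J_{11}=-0.21$ and $|J_{12}|=z_1(t)\ge0.9e^{-0.21t}$. Integrating (16) gives
$$\omega_1(0.2)\ \ge\ 0.9\,S\,e^{-(0.21+\ell)S}\,\omega_2(0.2)\ \ge\ 1.3\,e^{-8.2\ell}\,\omega_2(0.2).$$
The same holds with the nodes exchanged. Hence $1.3e^{-8.2\ell}\le1$, and so $\lambda^\star<-0.03$.

This monotone contracting system therefore has no max-separable contraction metric on its core. By Corollary 10, periodic rates and delays, with an arbitrarily small forcing, can give it two distinct periodic responses.

### 6.4 Convergence From Outside the Core

The metric need not extend far beyond the core, but convergence extends to any compact region in which periodic solutions are robustly unique.

**Theorem 11.** *Let $Z\supseteq X$ be compact, and suppose (c) holds with $Z^\varepsilon$ in place of $X^\varepsilon$. Then, for $p=0$, every input and all bounded delays, any two solutions of (5) that remain in $Z$ converge to each other exponentially.*

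*Proof.* By Theorem 3, Proposition 2 applies. By its first two claims, it suffices to show that for every $r>0$ each such solution spends a whole interval of length $\bar\tau$ in $X^r$. Suppose a solution $x$ does not.

Fix $\eta>0$. By the Arzelà–Ascoli theorem, there are $t_1>\bar\tau$ and $T>\bar\tau+1$ such that $|x(t+T)-x(t)|\le\eta$ on $[t_1-\bar\tau,t_1]$. On $[t_1,t_1+T]$ put
$$\hat x(t)=x(t)+\frac{t-t_1}{T}\big(x(t_1)-x(t_1+T)\big),$$
and extend $\hat x$, the input and the delays periodically.

Then $|\hat x-x|\le2\eta$ on $[t_1-\bar\tau,t_1+T]$, so $\hat x$ solves (5) with a periodic forcing of size $O(\eta)$. For small $\eta$, it lies in $Z^\varepsilon$ but is not contained in $X^{r/2}$. The third claim of Proposition 2 gives a $T$-periodic solution for the same data within $O(\eta)$ of $X$. This contradicts uniqueness. ∎

## 7. Conclusions

For networks with a bounded core attracted to an exponentially stable nominal equilibrium, a max-separable contraction metric exists on the core exactly when nearby periodic responses are robustly unique under all periodic time-varying delays. This supplies the missing condition in the max-separable form of the problem of Manchester and Slotine. Monotonicity and contraction do not imply it, and the equivalence does not require monotonicity.

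The proof relies on delays that can revisit old data. It does not cover constant delays or links that preserve the order of messages, and it does not characterize sum-separable metrics.

## References

Baudet, G.M. (1978). Asynchronous iterative methods for multiprocessors. *J. ACM*, 25.

Brayton, R.K. and Tong, C.H. (1979). Stability of dynamical systems: a constructive approach. *IEEE Trans. Circuits Syst.*, 26.

Chazan, D. and Miranker, W. (1969). Chaotic relaxation. *Linear Algebra Appl.*, 2.

Coogan, S. (2019). A contractive approach to separable Lyapunov functions for monotone systems. *Automatica*, 106. Theorem numbering as in arXiv:1704.04218.

Dayawansa, W.P. and Martin, C.F. (1999). A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automat. Control*, 44.

Dirr, G., Ito, H., Rantzer, A. and Rüffer, B.S. (2015). Separable Lyapunov functions for monotone systems: constructions and limitations. *Discrete Contin. Dyn. Syst. B*, 20.

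Feyzmahdavian, H.R., Besselink, B. and Johansson, M. (2018). Stability analysis of monotone systems via max-separable Lyapunov functions. *IEEE Trans. Automat. Control*, 63.

Franks, J. (1971). Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.*, 158.

Jafarpour, S., Davydov, A. and Bullo, F. (2021). Non-Euclidean contraction theory for monotone and positive systems. arXiv:2104.01321.

Kawano, Y., Besselink, B. and Cao, M. (2020). Contraction analysis of monotone systems via separable functions. *IEEE Trans. Automat. Control*, 65.

Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12.

Lohmiller, W. and Slotine, J.-J.E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34.

Manchester, I.R. and Slotine, J.-J.E. (2017). On existence of separable contraction metrics for monotone nonlinear systems. *IFAC-PapersOnLine*, 50. arXiv:1704.02676.

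Mañé, R. (1982). An ergodic closing lemma. *Ann. of Math.*, 116.

Margaliot, M., Sontag, E.D. and Tuller, T. (2014). Entrainment to periodic initiation and transition rates in a computational model for gene translation. *PLoS ONE*, 9, e96039.

Putinar, M. (1993). Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42.

Radjavi, H. and Rosenthal, P. (2000). *Simultaneous Triangularization*. Springer.

Russo, G., di Bernardo, M. and Sontag, E.D. (2010). Global entrainment of transcriptional systems to periodic inputs. *PLoS Comput. Biol.*, 6.

Smith, H.L. (1995). *Monotone Dynamical Systems*. American Mathematical Society.

Teel, A.R. (1998). Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. *IEEE Trans. Automat. Control*, 43.

Tsitsiklis, J.N. (1987). On the stability of asynchronous iterative processes. *Math. Systems Theory*, 20.

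Xie, S., Russo, G. and Middleton, R.H. (2020). Scalability in nonlinear network systems affected by delays and disturbances. arXiv:2006.07422.
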